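# A Superpolynomial Lower Bound for the Randomized Oracle Complexity of Well-Conditioned Variational Inequalities

Claude

*Autonomous unpublished manuscript*

Variational inequalities with a 1-Lipschitz, possibly nonmonotone operator are considered on a closed convex subset of $R^n$ containing the unit ball. The solution mapping is assumed to be globally $\kappa$-Lipschitz with respect to the right-hand side. Let $\lambda=\min\{n,\kappa\}$ be large. It is shown that every algorithm which learns the operator through local queries, even a randomized one, needs at least $\exp(\lambda^\beta)$ queries to reach accuracy $1/\lambda$. Here $\beta>0$ is a small absolute constant. The hard instances are uniquely solvable for every right-hand side, and their distance to ill-conditioning is at least $1/\kappa$. Hence no query bound polynomial in the dimension, the condition number and the reciprocal accuracy is possible in this setting.

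Keywords: Variational inequalities, condition numbers, oracle complexity, randomized algorithms, bi-Lipschitz mappings.

2020 Mathematics Subject Classification: 49J40, 49K40, 65Y20, 68Q17, 90C60.

## 1. Introduction

Zolezzi [15] defines the condition number of a variational inequality as the Lipschitz modulus of its solution mapping. Within a restricted class, he compares its reciprocal with the distance to ill-conditioning (see [16] for perturbations of the operator). One stated motivation is the analysis of computational complexity, where condition numbers control the cost of many algorithms [3]. This paper asks whether they do so for variational inequalities. If the solution depends on the right-hand side in a Lipschitz way, with a moderate constant, can it be computed with a moderate number of evaluations of the operator?

The answer is positive under additional structure. For monotone operators, an error bound gives linear convergence of projection-type methods [13]. For smooth data one can use continuation [4], with steps that also depend on second-order information.

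Without assumptions on conditioning, exponential query lower bounds go back to Hirsch, Papadimitriou and Vavasis [5]. See [1] for randomized algorithms, [12] for the Euclidean norm, and [2] for min-max problems. The construction of [5] hides a very long path. A Lipschitz solution mapping seems to exclude this, since the solutions along a segment of right-hand sides form a short curve. Moreover, a randomized algorithm can average out the nonsmoothness of the operator. We have found no published superpolynomial lower bound for problems with a globally Lipschitz solution mapping.

Our main result gives such a bound. It holds for randomized algorithms that receive the whole germ of the operator at each query, and for instances with exactly one solution for every right-hand side. It follows from the construction of a random bi-Lipschitz homeomorphism of $R^n$ which is hard to invert.

Some ingredients are known. Making a mapping invertible by shears in auxiliary variables is Klee's device [8]. Rotations whose angle depends on the radius are classical [7], and Ives and Preiss [6] compose them over many scales. Hiding information over many scales appears, for scalar nonsmooth minimization, in [9]. The passage from random instances to randomized algorithms is Yao's [14]. The new point is a recursion in which each level doubles the number of queries, while the Lipschitz constants passed between levels grow only by a factor close to one.

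Section 2 contains the definitions and section 3 the lower bound. The hard operators are constructed in section 4. In section 5 we add an elementary upper bound. All proofs are in section 6.

## 2. Notations, basic definitions and assumptions

Let $R^n$ have the Euclidean norm. Let $K\subset R^n$ be closed and convex and contain the unit ball, and let $\Pi$ be the projection onto $K$. Given $A\colon K\to R^n$ and $p\in R^n$, let $S(p)$ be the set of all $u\in K$ such that

$$\langle A(u),x-u\rangle\ge\langle p,x-u\rangle\quad\text{for every }x\in K. \tag{1}$$

We write $Q=(A,K,R^n)$ for this family of problems. As in [15], $\operatorname{cond}Q$ is the Lipschitz modulus of $S$ at $0$ for the Pompeiu-Hausdorff distance, and $IC$ is the set of problems with infinite condition number. The distance between two problems is the uniform norm plus the Lipschitz constant of the difference of their operators.

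A bound at $p=0$ alone says nothing about the operator far from the solutions, so we assume more. For $\kappa\ge1$, let $\mathcal W(K,\kappa)$ consist of those $Q$ for which $A$ is 1-Lipschitz, every $S(p)$ is nonempty, $S(0)$ meets the unit ball, and

$$\operatorname{hausd}[S(p'),S(p'')]\le\kappa\|p'-p''\|\quad\text{for all }p',p''\in R^n. \tag{2}$$

We use the local oracle model [10]. A *deterministic algorithm* knows $K$ and $\kappa$, chooses query points adaptively, receives the germ of $A$ at each of them, and outputs a point. In particular it receives the value and all existing derivatives. Other computations are free. A *randomized algorithm* is a random choice of a deterministic one.

**Example 2.1.** Let $A$ be 1-Lipschitz and strongly monotone with constant $1/\kappa$. Then (2) holds, and $x\mapsto\Pi(x-A(x)/\kappa)$ is a contraction with factor $(1-\kappa^{-2})^{1/2}$. A solution in the unit ball is therefore found within $\varepsilon$ by $O(\kappa^2\log(1/\varepsilon))$ queries. □

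**Example 2.2.** Let $T$ be a homeomorphism of $R^n$ with $T(x)=x$ for $\|x\|\ge1$, such that $T$ and $T^{-1}$ are $\Lambda$-Lipschitz. Put $A=T/\Lambda$. Then $T(K)=K$, and $K$ has the same normal cone at $u$ and at $T(u)$. Hence

$$S(p)=\{T^{-1}(\Pi(\Lambda p))\},$$

and $Q\in\mathcal W(K,\Lambda^2)$. If $\hat A$ has Lipschitz constant less than $\Lambda^{-2}$, the solutions for $A+\hat A$ are the fixed points of the contraction $u\mapsto S(p-\hat A(u))$. They are unique and Lipschitz in $p$. Thus $\operatorname{dist}(Q,IC)\ge\Lambda^{-2}$. □

## 3. Lower bound

The lower bound rests on the following theorem about equations.

**Theorem 3.1.** *There is an absolute constant $C_*$ with the following property. For every sufficiently large integer $h$ and every $n\ge h^{C_*}$ there is a random homeomorphism $T$ of $R^n$, drawn from a finite set, such that:*

- *$T(x)=x$ for $\|x\|\ge1$, and both $T$ and $T^{-1}$ are $h^{C_*}$-Lipschitz;*
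- *for every deterministic algorithm making at most $2^h-2$ queries to $T$, the output $x$ satisfies $\|T(x)\|\ge h^{-C_*}$ with probability at least $1-2^{-h}$.*

**Theorem 3.2.** *There are absolute constants $\beta>0$ and $\lambda_0$ with the following property. Let $K\subset R^n$ be closed and convex and contain the unit ball, and let $\lambda=\min\{n,\kappa\}\ge\lambda_0$. For every randomized algorithm making at most $\exp(\lambda^\beta)$ queries there is $Q\in\mathcal W(K,\kappa)$ such that $S$ is single-valued,*

$$\operatorname{cond}Q\le\kappa,\qquad \operatorname{dist}(Q,IC)\ge1/\kappa,$$

*and the output is within $1/\lambda$ of $S(0)$ with probability at most $\exp(-\lambda^\beta)$.*

Taking $\kappa=n$ we obtain the following.

**Corollary 3.3.** *No randomized algorithm finds, with probability at least $1/2$ for every $Q\in\mathcal W(K,\kappa)$, a point within $\varepsilon$ of $S(0)$ using a number of queries polynomial in $n$, $\kappa$ and $1/\varepsilon$. This remains true for uniquely solvable problems, and if the polynomial may also depend on $1/\operatorname{dist}(Q,IC)$.*

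## 4. Construction of the hard operators

The plan is as follows. One block of coordinates of the target is far from a lattice. A *corrector* is a homeomorphism which brings this block close to the lattice at all the points an algorithm is able to find. It needs a few auxiliary variables known to be small. It takes them from a block of much smaller scale, which has itself been corrected.

At each level we apply two correctors. The second is idle until the first has been defeated. Between the two, all smaller scales are switched off and restarted with independent random data. This doubles the number of queries without doubling the dimension.

**Constants.** We use an integer $c\ge10$ and an even integer $L\ge4c+10$. Both are absolute constants: first $c$ is chosen large, then $L$. After that, $h$ is taken large. Put

$$\eta=1/h,\quad M=h^{10},\quad b=M^{22},\quad \tau=M^{-10},\quad \delta=M^{-11},\quad [t]=\min\{1,\max\{0,t\}\}.$$

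Constants $C$ may depend on $c$ and $L$. The exponent in $M^{O(1)}$ depends on neither $h$ nor $L$. We call it *absolute* if it does not depend on $c$ either. In the construction, the norm of $R^n$ is $b^{-1/2}$ times the Euclidean one.

**Blocks.** A *lane* of period $s$ is a vector $x\in R^b$. To *translate* it by $t$ is to add $t$ to every coordinate. Put

$$\zeta(x)=\frac1b\sum_{j}e^{2\pi ix_j/s}.$$

The *weight* of the lane is $[4|\zeta|-2]$. Its *content* is $m=(s/2\pi)\arg\zeta\in(-s/2,s/2]$. Its *shape* is its translate by $-m$. Translation by $t$ preserves the weight and, modulo $s$, preserves the shape and adds $t$ to the content. Where $|\zeta|\ge1/2$, content and shape are local coordinates with an absolute bi-Lipschitz constant.

The *reading* of a lane is its weight times $V(m)$, where $V$ is the 1-Lipschitz $s$-periodic function equal to the identity on $[-s/4,s/4]$. The reading is globally Lipschitz.

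A *block* consists of at most $h^3$ lanes of a common period. Its content is the vector of their contents, with Euclidean norm $|\cdot|$, and its weight is the least of their weights. Its *defect* is

$$\varphi(x)=\frac1b\sum_j\operatorname{dist}(x_j,sZ),$$

summed over all its coordinates. Let $\varphi_0$ be the defect of the shape. Using $|\arg\zeta|\le\pi|\zeta-1|$ lane by lane, we get

$$|\zeta-1|\le2\pi\varphi/s,\qquad |m|_1\le\pi\varphi,\qquad|\varphi-\varphi_0|\le|m|_1. \tag{3}$$

In particular, the weight equals 1 near every block of defect less than $s/30$.

**Keys.** Let $\psi$ satisfy $\psi(t+1)=\psi(t)+1$, $\psi(\delta)=-\delta$ and $\psi(1-\delta)=\delta$, and be affine on $[-\delta,\delta]$ and on $[\delta,1-\delta]$. Define coordinatewise

$$x\oplus\omega=s\,\psi\big(\psi^{-1}(x/s)+\omega/s\big).$$

This is $\delta^{-2}$-Lipschitz in each argument, and it is inverted by $\oplus(-\omega)$. A *key* is a vector $\omega$ with independent coordinates, uniform on $\{0,\delta s,\dots,(1-\delta)s\}$.

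**Lemma 4.1.** *For a fixed block $x$ and a key $\omega$, we have $\varphi(x\oplus\omega)\le\tau s/2$ with probability at least $1-e^{-M}$.*

For vectors with $B$ coordinates and $0\le t\le1$, put

$$I(\omega,\omega',t)_j=\omega_j+[Bt-j+1](\omega'_j-\omega_j).$$

This passes from $\omega$ to $\omega'$ one coordinate at a time. Therefore

$$\varphi(x\oplus I(\omega,\omega',t))\le\varphi(x\oplus\omega)+\varphi(x\oplus\omega')+s/b. \tag{4}$$

We say that a quantity *does not depend* on certain keys if it has the same value for all choices of those keys that satisfy the stated hypotheses.

**Lemma 4.2.** *From keys $\omega_1,\dots,\omega_{N_*}$, where $N_*=2^{h+1}-1$, one can build a mapping $\xi$ from blocks to $[0,1]^h$ and a mapping $W\colon R^h\to[0,s]^B$. Their Lipschitz constants are $M^{O(1)}/s$ and $M^{O(1)}s$, with absolute exponents. Whenever $|e-\xi(x)|_\infty\le1/100$, the following hold.*

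*(a) If $\varphi(x\oplus\omega_{N_*})\le4\tau s$, then $\varphi(x\oplus W(e))\le4(h+1)\tau s$.*

*(b) If $\varphi(x\oplus\omega_j)\le\tau s$ for all $j\ge i$, then $\xi(x)$ and $W(e)$ do not depend on the keys with $j>i$.*

We call $(\xi,W)$ a *selector*.

**Rotations.** Consider two blocks with equally many lanes and with contents $m,m'$. Let $\sigma$ be the smaller period, $\gamma$ the smaller weight, and $N=(|m|^2+|m'|^2)^{1/2}$. To *rotate* them by $\theta$ is to translate their lanes so that the contents become

$$\tilde m=m\cos\theta+m'\sin\theta,\qquad\tilde m'=m'\cos\theta-m\sin\theta.$$

Put

$$\Theta(r)=\frac\pi2\left[\frac{1-\sqrt r}{1-\eta}\right],\qquad\Theta(\infty)=0.$$

The *twist with factor* $t\in[0,1]$ is the rotation by $t\gamma\Theta(10N/\sigma)$. It is the identity for $N\ge\sigma/10$. If $t=\gamma=1$ and $N\le\eta^2\sigma/10$, it is the *exchange* $(m,m')\mapsto(m',-m)$. A twist preserves $N$ and $\gamma$, so it is a bijection. It and its inverse have absolute Lipschitz constants as functions of the blocks and of $\sigma t$.

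**Lemma 4.3.** *Consider the rotation by $t\Theta(N_0/R)$ or by $t\Theta(R/N_0)$, where $N_0=(N^2+d^2)^{1/2}$ and $t\in[0,1]$, $d$, $R$ are fixed. Suppose $|m'|\le\eta^3R$. Then $\|\partial\tilde m/\partial m'\|\le1+2\eta$, and for the inverse mapping $\|\partial m'/\partial\tilde m\|\le1+2\eta$, wherever these derivatives exist.*

**Correctors.** Fix a period $s$ and a threshold $\rho\in\{M^{-8}s,M^{-6}s\}$. Put

$$\sigma_j=M^{j-L}s,\quad\ell_j=M^{-4}\sigma_j,\quad J=L-c+2,\quad H=3J+2,\quad G=H+6.$$

A corrector acts on the following blocks:

- the *main block* $u$ and a one-lane *marker* $v$, both of period $s$;
- the *port* $z_0$ and the *hidden blocks* $z_1,\dots,z_L$, of periods $\sigma_0,\dots,\sigma_L$;
- the *stores* $y_1,\dots,y_J$, of periods $\sigma_1,\dots,\sigma_J$.

All the $z_j$ have the same number of lanes. We call $w=z_L$ the *bus*. Its lanes are, in order: groups $\mathcal L_1,\dots,\mathcal L_J$ of $h+1$ lanes each, a group $\mathcal L_{J+1}$ of $h+4$ lanes, and as many *data lanes* as $u$ has. The store $y_j$ has one lane for each lane of $w$ after $\mathcal L_j$.

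The marker and each hidden block have a key. Each store has a selector $(\xi_j,W_j)$. The pair $(u,v)$, regarded as one block, has a selector $(\xi,W)$ with $W=(W^u,W^v)$.

The corrector $E$ has two parameters, the *activation* $a\in R$ and the *connection* $t\in[0,1]$. It consists of six steps, each applied to the current values of the blocks.

*Step 1.* Replace the marker and each hidden block by its $\oplus$ with its key. Then twist $(w,z_j)$ for $j=L-1,\dots,0$. The factor is 1 for $j\ge1$ and $t$ for $j=0$.

*Step 2.* Put $f_0=\varphi(u)/\rho$, $f=\max\{f_0,\varphi(v)/\rho\}$, $\mu=\min\{a,f_0\}$, and

$$r_g=[\min\{a,f\}-g]\quad(1\le g\le H-1),$$
$$p_i=[\mu-H-i]\quad(i=0,1,2),\qquad p_i=[\min\{a,f_0/h^5\}-H-i-1]\quad(i=3,4).$$

Translate $\mathcal L_j$ by $\ell_j\,(r_{3j-2}\,\xi_j(y_j),\,r_{3j-1})$ for $j\le J$. Translate $\mathcal L_{J+1}$ by $\ell_J\,(p_0\xi(u,v),p_1,p_2,p_3,p_4)$.

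*Step 3.* Write the readings of $\mathcal L_j$ as $\ell_j(e_j,e_j')$, and those of $\mathcal L_{J+1}$ as $\ell_J(e,e^{(1)},\dots,e^{(4)})$. Define the *switches* $d_j=[3e'_j-1]$ and $d^{(i)}=[3e^{(i)}-1]$. Replace $y_j$, $u$, $v$ respectively by

$$y_j\oplus[a]\,I(0,W_j(e_j),d_j),\qquad u\oplus[a]\,I(0,W^u(e),d^{(4)}),\qquad v\oplus[a]\,I(0,W^v(e),d^{(1)}).$$

Then translate $v$ by $[a]\,d^{(2)}s/2$.

*Step 4.* Rotate $u$ and the data lanes, in this order, by the angle

$$[a-H-3]\,\gamma\,\Theta(10N/s)\,\max\Big\{\tfrac2\pi\Theta(h\rho/N_0),\,d^{(3)}\Big\},\qquad N_0=(N^2+\varphi_0(u)^2)^{1/2}.$$

*Step 5.* Recompute $f$ and the $r_g$ from the current $u,v$, and call the results $f'$ and $r'_g$. Let $k_0$ be the odd function equal to $M^{-c}m$ on $[0,s/4]$ and affine on $[s/4,s/2]$, with $k_0(s/2)=s/2$. *Contract* each data lane, of content $m$ and weight $\gamma$, by translating it by $r'_{H-1}\gamma\,(k_0(m)-m)$. Then, for $j=J,\dots,1$, twist the lanes of $w$ after $\mathcal L_j$ with $y_j$, with factor $r'_{3j}$.

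*Step 6.* Apply the inverse of the mapping in Step 1.

If $a\le0$, then $E$ is the identity. If $t=0$, then $E$ does not involve the port. We use two conditions on the input, in which the marker and the hidden blocks are taken after applying their keys:

(C1) $\varphi(z_j)\le4\tau\sigma_j$ for $L/2\le j\le L$;

(C2) $\varphi((u,v)\oplus\omega)\le4\tau s$, where $\omega$ is the last key of $(\xi,W)$.

**Lemma 4.4.** *The mapping $(X,sa,\sigma_0t)\mapsto(E(X),sa,\sigma_0t)$ is an $M^{O(1)}$-bi-Lipschitz bijection, and $E$ moves each coordinate by at most $Cs$. Under (C1) the following hold.*

*(a) If $\mu<H+3$, the angle in Step 4 is zero and $u$ is never changed. If $\mu\le H+1$, Steps 2–5 do not change $v$ either.*

*(b) If (C2) holds, then $r_g'=r_g$ for all $g$. If in addition $\mu>H+1$, then $f'>H$.*

*(c) If (C2) holds and $a\ge G$, the final $u$ has defect at most $M\rho/10$.*

The next lemma prevents the Lipschitz constants of successive levels from multiplying.

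**Lemma 4.5.** *If $c$ is large enough, the following hold at almost every input satisfying (C1), (C2), $a\ge G$ and $\varphi(z_0)\le M^{-5}\sigma_0$.*

*(a) The final $u$ is locally independent of the shape of the port. The derivative of its content with respect to the initial content of the port has norm at most $1+8\eta$.*

*(b) For $E^{-1}$, the derivative of the initial content of the port with respect to the final content of $u$ has norm at most $1+8\eta$.*

**Lemma 4.6.** *Suppose that every hidden block $z_j$ has defect at most $\tau\sigma_j$ after applying its key. Suppose also that $t=0$ or $\varphi(z_0)\le M^{-5}\sigma_0$.*

*(a) If $\min\{a,f\}\le1$, then $E$ fixes the input.*

*(b) Let $t=1$ and $i\le N_*$, and let every selector satisfy the hypothesis of Lemma 4.2(b) at its argument in Step 2. Then the output depends neither on the keys of the hidden blocks nor on the selector keys of index greater than $i$.*

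**The recursion.** For $0\le k\le h$, let $u_k$ be a block of period $s_k=M^{Lk}$ with $D_k$ lanes, where

$$D_h=1,\qquad D_{k-1}=D_k+J(h+1)+h+4.$$

Level $k\ge1$ has two correctors, $E'$ and $E''$, with thresholds $\rho'=M^{-8}s_k$ and $\rho''=M^{-6}s_k$. Both have main block $u_k$ and port $u_{k-1}$. Each has its own marker, hidden blocks and stores. At most $h^{225}$ coordinates are used. Any other coordinates of $R^n$ are left unchanged.

Take a complete binary tree with its root at level $h$ and its leaves at level 1. Each node carries independent keys for the two correctors of its level, except that the marker key of $E'$ is zero. All nodes of one level use the same blocks.

Fix a node $\nu$ of level $k$ and a point $x$. Let $\tilde u$ be the main block produced from $x$ by $E'$ with $a=G$ and $t=0$. Let $F$ be the number $f$ of Step 2 for $E''$, computed with main block $\tilde u$. For $k\ge2$ we make the following selection.

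- If $F\le1/2$, select $E'$ and the left child. Put $\chi=[2-10F]\,[3-q]$. Here $q$ is the least number which can replace 4 in (C1) for both correctors and in (C2) for $E'$.
- If $F>1/2$, select $E''$ and the right child. Put $\chi=[10F-8]\,[3-q]$. Here $q$ is the least number which can replace 4 in (C1) and (C2) for $E''$ with main block $\tilde u$.

For $0\le\alpha\le2Gh$, with $\nu'$ the selected child, define

$$T_\nu(x,\alpha)=E''\big(E'(T_{\nu'}(x,\alpha'))\big),\qquad\alpha'=\min\{\alpha,2Gh\chi\}. \tag{5}$$

The activations are $a'=\alpha-2G(k-1)$ for $E'$ and $a''=a'-G$ for $E''$. The selected corrector has connection $[\alpha'-2G(k-1)]$, and the other has connection 0. At a leaf, $T_\nu=E''\circ E'$ with the same activations and both connections 0.

A corrector is the same for all $a\ge G$. By Lemma 4.4, changing its connection changes its output by at most $M^{O(1)}s_{k-1}$. Hence, for $L$ large,

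$$a''>0\ \Longrightarrow\ \text{the number }f\text{ of }E''\text{ in (5) satisfies }|f-F|<1/10. \tag{6}$$

If moreover $E'$ has connection 0, then $E''$ receives exactly $\tilde u$, and $f=F$.

Let $x^*$ have all coordinates of $u_h$ equal to $s_h/2$ and all others zero. Put $R_*=M^Ls_h$ and

$$T_*(x)=T_{\rm root}\big(x,\;2Gh\,[\,2-\|x-x^*\|/R_*]\big).$$

**Lemma 4.7.** *If $L$ is large enough, then for every choice of keys $T_*$ is an $M^{O(1)}$-bi-Lipschitz homeomorphism of $R^n$. It is the identity where $\|x-x^*\|\ge2R_*$.*

**The order in which keys are revealed.** Number the nodes $1,\dots,2^h-1$ so that each node comes after its left subtree and before its right subtree. Identify a node with its number. The *time* of a key of node $\nu$ is the least of the following numbers, or $\infty$ if none applies:

- $\nu$, if the key belongs to $E'$ or is the marker key of $E''$;
- every ancestor having $\nu$ in its left subtree;
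- $j$, if it is the $j$-th key of a selector.

Each random key $\omega$ has a *test block* $x_\omega$ at a point $x$. For the selector $(\xi,W)$ of $E''$, it is the pair formed by $\tilde u$ and the keyed marker, computed with the keys of the same node. For every other key, it is the corresponding block of $x$. In all cases $x_\omega$ is defined without using $\omega$. We call $x$ *$i$-good* if every key of time at least $i$ satisfies $\varphi(x_\omega\oplus\omega)<\tau\sigma$, where $\sigma$ is the period of its block. For fixed keys this is an open condition on $x$.

**Lemma 4.8.** *Let $\nu$ have level $k$, let node $i$ belong to the subtree rooted at $\nu$, and let $x$ be $i$-good. Then $T_\nu(x,\alpha)$ does not depend on the keys of time greater than $i$. If $\alpha\ge2Gk$, its block $u_k$ has defect at most $M^{-5}s_k$.*

## 5. A complexity theorem

Let $\operatorname{comp}(K,\kappa,\varepsilon)$ be the least number of queries with which a randomized algorithm finds a point within $\varepsilon$ of $S(0)$, with probability at least $1/2$, for every $Q\in\mathcal W(K,\kappa)$. A search over nets complements Theorem 3.2.

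**Theorem 5.1.** *Let $K\subset R^n$ be closed and convex and contain the unit ball. If $\lambda=\min\{n,\kappa\}$ is sufficiently large and $0<\varepsilon\le1/\lambda$, then*

$$\exp(\lambda^\beta)\le\operatorname{comp}(K,\kappa,\varepsilon)\le1+(25\kappa)^n\lceil\log_2(2/\varepsilon)\rceil.$$

*The upper bound is achieved by a deterministic algorithm using only values of $A$.*

Thus good conditioning gives linear convergence, but not at a polynomial cost. For $\kappa=n$ and $\varepsilon=1/n$, the complexity lies between $\exp(n^\beta)$ and $\exp(O(n\log n))$. We have not optimized $\beta$. The lower bound does not address the growth in $n$ for fixed $\kappa$.

## 6. Proofs

**Proof of Lemma 4.1.** For each coordinate, at most two of the $1/\delta$ values of $\omega_j$ put $\psi^{-1}(x_j/s)+\omega_j/s$ at distance less than $\delta$ from $Z$. For the other values, the coordinate of $x\oplus\omega$ is within $\delta s$ of $sZ$. The mean defect is therefore at most $2\delta h^3s\le\tau s/4$.

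The defect is a sum of at most $bh^3$ independent terms in $[0,s/(2b)]$. By Hoeffding's inequality, it exceeds its mean by $\tau s/4$ with probability at most $\exp(-b\tau^2/(2h^3))\le e^{-M}$. □

**Proof of Lemma 4.2.** We treat $2^{k+1}-1$ keys by induction on $k$, with the bound $4(k+1)\tau s$ in (a). For $k=0$, $\xi$ has no coordinates and $W=\omega_1$.

For $k\ge1$, let $\omega$ be the middle key and $\omega^-$ its predecessor. Let $(\xi^-,W^-)$ and $(\xi^+,W^+)$ be built from the keys before and after $\omega$. Put $q=\varphi(x\oplus\omega)/(\tau s)$, $q^-=\varphi(x\oplus\omega^-)/(\tau s)$, and

$$t=\tfrac12[\max\{q,q^-\}-1]+\tfrac12[q-2],\qquad\xi(x)=\big(t,\ [5-10t]\,\xi^-(x)+[10t-5]\,\xi^+(x)\big),$$

$$W(e_0,e')=\begin{cases}I(W^-(e'),\omega,[10e_0-1]),&e_0\le1/2,\\ I(\omega,W^+(e'),[10e_0-8]),&e_0\ge1/2.\end{cases}$$

All combinations have nonnegative coefficients with sum at most one. So the Lipschitz constants in the maximum norm grow additively with $k$, which gives the stated bounds.

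Let $|e-\xi(x)|_\infty\le1/100$. Then:

- if $W^-$ is used, then $t<0.21$, so $q^-<2$ and $e'$ is within $1/100$ of $\xi^-(x)$;
- if $\omega$ is used, then $t<0.91$, so $q<3$;
- if $W^+$ is used, then $t>0.79$, so $e'$ is within $1/100$ of $\xi^+(x)$.

At most one of $W^\pm$ is used, and $s/b\le\tau s$. Thus (a) follows from (4) and induction.

For (b), if $\omega_i$ precedes $\omega$, then $q,q^-\le1$ and $t=0$, and induction applies to $(\xi^-,W^-)$. If $\omega_i$ is the middle key, then $t\le1/2$ and neither $\xi^+$ nor $W^+$ is used. If $\omega_i$ follows $\omega$, induction applies to $(\xi^+,W^+)$. □

**Proof of Lemma 4.3.** The definition of $\Theta$ gives $r|\Theta'(r)|\le\frac12(\pi/2-\Theta(r))+\eta$. Regard the angle $\theta$ as a function of $N_0$, and put $\vartheta=\pi/2-\theta$. Then

$$N_0|\theta'|\le\vartheta/2+\eta\le1.$$

The claims are clear where $\theta'=0$. Elsewhere $N_0\ge\eta^2R$, so $|m'|\le\eta N_0$. Differentiation gives

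$$\|\partial\tilde m/\partial m'\|\le\sin\theta+|\theta'|\,|m'|\le1+\eta.$$

For the inverse, $m'=\tilde m\sin\theta+\tilde m'\cos\theta$ and $|\tilde m|\le N_0(\cos\theta+\eta)$. Hence

$$\|\partial m'/\partial\tilde m\|\le\sin\theta+|\theta'|\,|\tilde m|\le\cos\vartheta+\frac\vartheta2\sin\vartheta+2\eta\le1+2\eta,$$

because $\vartheta/2\le\tan(\vartheta/2)$. □

**Proof of Lemma 4.4.** The contraction is an increasing bijection of each content, for fixed shape and $r'_{H-1}$. Every other operation preserves the quantities which steer it, and is inverted by reversing its shift or angle. Steps 1, 5 and 6 contain at most $L$ twists each, contributing a constant $C\le M$. The remaining operations form an absolute number of parallel layers. Each is $M^{O(1)}$-bi-Lipschitz, since $\sigma_j/\ell_j=M^4$, $s/\ell_J=M^{c+2}$ and $s/\rho\le M^8$. The dependence on the parameters and the bound on the displacement follow in the same way.

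Assume (C1). By (3), the twists of Step 1 with $j\ge L/2$ are exchanges. A later twist either does nothing or leaves the bus with content at most $\sigma_j/10$. So after Step 1 the bus has weight 1 and

$$|m(w)|\le\sigma_{L/2}\le M^{-c}\ell_J/100. \tag{7}$$

It follows that

$$p_i\in\{0,1\}\ \Rightarrow\ d^{(i)}=p_i\text{ near the given point},\qquad p_0=1\ \Rightarrow\ |e-\xi(u,v)|_\infty\le1/100. \tag{8}$$

In Step 4, if $\gamma>0$, then (3) and (7) give

$$h^{-2}\varphi(u)\le N_0\le8\varphi(u)+\ell_J. \tag{9}$$

(a) If $\mu<H+3$, then $p_3=p_4=0$, so Step 3 fixes $u$ and $d^{(3)}=0$. Either $a<H+3$, or $f_0<H+3$ and (9) gives $N_0<h\rho$. In both cases the angle vanishes. If $\mu\le H+1$, then also $p_1=p_2=0$.

(b) If $\mu\le H+1$, then $f'=f$ by (a). If $H+1<\mu<H+3$, then $u$ is unchanged and $f'\ge f_0>H$. If $\mu\ge H+3$, then $p_0=p_1=p_2=1$. By Lemma 4.2(a), the marker is brought to defect at most $4(h+1)\tau s$. It is then translated by $s/2$, so its defect exceeds $s/4$ and again $f'>H$. In the last two cases $r_g=r'_g=[a-g]$.

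(c) If $p_4>0$, then $p_0=1$ and Lemma 4.2(a) applies. If $p_4<1$, then $f_0<Gh^5$. By (4) and (8), in every case

$$\varphi(u)\le h^6\rho\quad\text{after Step 3}. \tag{10}$$

Step 4 preserves $\varphi_0(u)$ and $N$. By (3), the final defect is at most $\varphi_0(u)+h^{3/2}N\le h^8\rho\le M\rho/10$. □

**Proof of Lemma 4.5.** All steps are bi-Lipschitz, so the chain rule holds almost everywhere. The level sets of $f'$ are null, and we discard the integer ones.

By (10), in Step 4 we have $\gamma=1$ and $\Theta(10N/s)=\pi/2$ locally. By (8) and (9), there are three cases:

- $p_3=0$: the angle is locally $\Theta(h\rho/N_0)$, and Step 3 locally fixes $u$;
- $p_3>0=p_4$: Step 3 locally fixes $u$, and $N_0>h^3\rho$, so the angle is locally $\pi/2$;
- $p_4>0$: then $p_3=1$, so the angle is locally $\pi/2$.

(a) The shape of the port enters only through its weight, which is locally 1. By Lemma 4.3, a unit variation of its content varies the bus content after Step 1 by at most $1+2\eta$. Step 2 adds quantities which do not vary. In the first case above, Lemma 4.3 and (7) apply to Step 4. In the other two, the final content of $u$ equals that of the data lanes before Step 4. The derivative is thus at most $(1+2\eta)^2$.

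(b) Give the final content of $u$ a unit variation, and undo the steps. Undoing Step 6 produces no other variation.

Suppose first that $f'>H$. Then Step 5 is locally independent of $u$. Undoing Step 4 varies the data lanes by at most $1+2\eta$, by Lemma 4.3 and the three cases above. It varies $u$ by at most a constant, and does not vary the other lanes. So Step 3 is undone with fixed readings, and $u$ varies by at most $C\delta^{-2}$. Undoing Step 2 then adds to the bus content a variation of at most

$$M^{O(1)}\sigma_J/s, \tag{11}$$

with an absolute exponent.

Suppose now that $f'<H$. By Lemma 4.4(a),(b), $f=f'$ and every $p_i$ is zero. Step 4, and the action of Step 3 on $u$ and $v$, are locally the identity. The variation of $f'$ is at most $h^2/\rho$.

If $f'<H-1$, the contraction is off, and each twist in Step 5 has derivative at most $C\sigma_J$ with respect to its factor. If $H-1<f'<H$, only the contraction depends on $f'$. By (7), its inverse has derivative at most $M^c|m(w)|\le\ell_J$ with respect to its factor. In both cases, undoing Step 5 varies the bus and the stores by at most $Ch^2\sigma_J/\rho$.

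The remaining operations of Steps 2 and 3 have Lipschitz constants $M^{O(1)}$ with absolute exponents. So the whole variation of the bus content is bounded by (11).

Since $\sigma_J/s=M^{2-c}$, we can fix $c$ so that (11) is at most $\eta$. In all cases the bus content after Step 1 varies by at most $1+3\eta$, and the port after Step 1 does not vary. Lemma 4.3, applied to the twist with the port, gives the bound $(1+2\eta)(1+3\eta)\le1+8\eta$. □

**Proof of Lemma 4.6.** The twists of Step 1 with $j\ge1$ are exchanges. After Step 1 the bus therefore has weight 1 and content at most $4M^{-5}\sigma_0\le\ell_1/100$. Thus, in every group, the normalized readings are within $1/100$ of the values written in Step 2.

(a) All $r_g$, all $p_i$ and all switches vanish. By Lemma 4.4(a), Steps 2–4 do nothing. So $f'=f$ and Step 5 does nothing. Step 6 undoes Step 1.

(b) Now the twist with the port is also an exchange. The bus receives the initial content of the port. Steps 2–5 use only the content and the weight of the bus, so they use no key of a hidden block. A mapping $W_j$ or $W$ is used only if the corresponding $\xi_j$ or $\xi$ was written with coefficient 1. By Lemma 4.2(b), these steps do not depend on selector keys of index greater than $i$.

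It remains to examine Step 6. Condition (C2) holds, so $r'_g=r_g$. We claim, for $j=J,\dots,1$, that:

- before the twist with $y_j$, the lanes after $\mathcal L_j$ have content at most $2M^{-2}\sigma_j$;
- after it, these lanes together with $\mathcal L_j$ have content at most $M^{-3}\sigma_j=M^{-2}\sigma_{j-1}$.

If the angle of Step 4 is nonzero, then $\mu\ge H+3$ and $r_{H-1}=1$. The data lanes are then contracted from at most $s/10$ to at most $M^{-c}s=M^{-2}\sigma_J$. Otherwise their content is still at most $4M^{-5}\sigma_0$. The group $\mathcal L_{J+1}$ has content at most $h\ell_J$. This proves the first assertion for $j=J$.

Assume the first assertion for $j$. If $r_{3j}>0$, then $r_{3j-2}=r_{3j-1}=1$, and by Lemma 4.2(a) the store has defect at most $4(h+1)\tau\sigma_j$. If $r_{3j}=1$, the twist is an exchange. If $r_{3j}<1$, all later $r_g$ and all $p_i$ vanish, and the lanes after $\mathcal L_j$ have not changed since Step 1. In either case their new content is at most $Ch\tau\sigma_j+4M^{-5}\sigma_0$. The group $\mathcal L_j$ adds at most $h\ell_j$. This proves the second assertion for $j$, hence the first for $j-1$.

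So the bus enters Step 6 with content at most $M^{-2}\sigma_0$. The inverse twist with the port is an inverse exchange. It moves this content into the port, and returns to the bus the content it had before the twist with the port in Step 1. The rest of Step 6 restores every hidden block exactly. □

**Proof of Lemma 4.7.** Fix $x_0$. It determines a path in the tree and numbers $\alpha_h(x_0)\ge\dots\ge\alpha_1(x_0)$, through (5).

The selection at a level $k$ can change only where $F=1/2$. Near such a point $\chi=0$, so all lower levels are the identity and both connections of level $k$ vanish. We may therefore keep the path fixed near $x_0$ and write

$$T_*(x)=\Phi(x,\alpha(x)),\qquad\Phi(\cdot,\alpha)=E_h\circ\dots\circ E_1,$$

where $E_k=E''\circ E'$ at level $k$. Regard $s_1\alpha_1,\dots,s_h\alpha_h$ as additional independent coordinates. By Lemma 4.4, $(x,\alpha)\mapsto(\Phi(x,\alpha),\alpha)$ is a bi-Lipschitz bijection. We show that near $(x_0,\alpha(x_0))$ its derivative and the inverse of its derivative have norm $M^{O(1)}$ almost everywhere.

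Call $k\ge2$ *linked* if $\alpha_{k-1}>2G(k-1)$, and discard the null sets where equality holds. If $k$ is not linked, $E_k$ does not involve $u_{k-1}$. If $k$ is linked and the neighborhood is small, then $\chi>0$ at level $k$ at $x_0$, so $q<4$ throughout the neighborhood.

Suppose that $k$ and $k+1$ are linked. Then both activations of level $k$ exceed $G$, and the selected corrector satisfies (C1) and (C2). If it is $E'$, then $E''$ locally fixes $u_k$, by (6) and Lemma 4.4(a). If it is $E''$, then $E'$ does not involve the port. By Lemma 4.4(c), the block $u_k$ leaves $E_k$ with defect at most $M^{-5}s_k$. Consequently, if $k-1,k,k+1$ are all linked, both conclusions of Lemma 4.5 hold for $E_k$.

Let $P=M^{O(1)}$ be a sufficiently large bound for the Lipschitz constants of each $E_k$ and of its inverse. Take a unit variation of $(x,\alpha)$, and consider a maximal run $k_1+1,\dots,k_2$ of linked levels. The variations of $u_{k_1}$ and $u_{k_1+1}$, as they leave their own levels, are at most $2P^2$. Let $\Delta_k$ be the variation of the content of $u_k$ as it leaves $E_k$. Lemma 4.5(a) gives

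$$\Delta_k\le(1+8\eta)\Delta_{k-1}+P\qquad(k_1+2\le k\le k_2-1),$$

and for these $k$ the whole block $u_k$ varies by at most $P(\Delta_{k-1}+1)$. Since $(1+8\eta)^h\le e^8$, all these variations are $M^{O(1)}$. Level $k_2$ costs one more factor $P$. Every other output of a level is $P$-Lipschitz in its port and in the original coordinates. This bounds the derivative.

For the inverse, traverse the run downwards. Level $k+1$ only translates the lanes of $u_k$. So the shape with which $u_k$ leaves $E_k$ is read from the final output, and for $k_1<k<k_2$ it varies by at most a constant. Lemma 4.5(b) gives $\Delta_{k-1}\le(1+8\eta)\Delta_k+P$ over the same range of $k$ as before. The three levels $k_2$, $k_1+1$, $k_1$ cost a factor $CP$ each. This bounds the inverse derivative.

Next, $\chi$ at level $k$ is built from defects of $M^{O(1)}$-Lipschitz functions of $x$, divided by numbers at least $\tau M^{-L/2}s_k$. Its Lipschitz constant is at most $M^{O(1)-L/2}/s_{k-1}$. By (5) and the choice of $R_*$, every $s_k\alpha_k(x)$ has Lipschitz constant at most $M^{O(1)-L/2}$. So $T_*$ is $M^{O(1)}$-Lipschitz near $x_0$, and there

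$$\|x-x'\|\le M^{O(1)}\|T_*(x)-T_*(x')\|+M^{O(1)-L/2}\|x-x'\|.$$

The exponents do not depend on $L$. Fix $L$ so large that (6) holds and the last coefficient is at most $1/2$.

Thus $T_*$ is locally bi-Lipschitz with a uniform constant. It is a local homeomorphism by invariance of domain. It is the identity where $\alpha_h=0$, that is, for $\|x-x^*\|\ge2R_*$. Hence it is proper, so it is a covering of $R^n$, and therefore a homeomorphism. The local bounds for $T_*$ and $T_*^{-1}$ become global by integration along segments. □

**Proof of Lemma 4.8.** We use induction on $k$. The keys of the hidden blocks of $E''$ have time greater than $i$. Its selector keys of index at least $i$ have time at least $i$. So all of these pass their tests.

If $i\le\nu$, the corresponding keys of $E'$ and the marker key of $E''$ also pass their tests. Lemma 4.4(c) then gives $F\le1/10$. If $i\ge\nu$, then $F$ involves only keys of time at most $i$. In either situation the selection does not depend on later keys.

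*Case $F\le1/2$.* Suppose first that $i<\nu$. Then $\chi=1$, $\alpha'=\alpha$, and induction applies to the left child. If the connection of $E'$ is positive, then $\alpha'>2G(k-1)$, so the port has defect at most $M^{-5}s_{k-1}$. If $a'\le1$, then $E'$ fixes its input by Lemma 4.6(a). If $a'>1$, the connection is 1 and Lemma 4.6(b) applies.

Suppose next that $i\ge\nu$, which includes the case of a leaf. All keys of $E'$ and of the left subtree have time at most $i$. The hidden blocks of $E''$ contribute at most 1 to $q$, so they do not affect $\chi$.

In both situations, the output of $E'$ does not depend on keys of time greater than $i$. The corrector $E''$ has connection 0. Either $a''\le0$, or $f<1$ by (6). So $E''$ fixes its input, by Lemma 4.6(a). If $\alpha\ge2Gk$, then $f<1$ gives $\varphi(u_k)<\rho''\le M^{-5}s_k$.

*Case $F>1/2$.* Then $i>\nu$, so $i$ belongs to the right subtree. We have $q\le1$ and $\chi=[10F-8]$. Thus $\alpha'$ does not depend on later keys, and induction applies to the right child. As before, the port has defect at most $M^{-5}s_{k-1}$ whenever the connection of $E''$ is positive. The corrector $E'$ has connection 0, and all its keys have time at most $i$.

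If $\min\{a'',f\}\le1$, then $E''$ fixes its input by Lemma 4.6(a). Otherwise it receives $\tilde u$, and $F=f>1$. Then $\chi=1$, the connection is 1, and Lemma 4.6(b) applies. Finally, if $\alpha\ge2Gk$, Lemma 4.4(c) gives $\varphi(u_k)\le M\rho''/10\le M^{-5}s_k$. □

**Proof of Theorem 3.1.** Let $x$ be $i$-good, with $i\le2^h-1$. If $\|x-x^*\|\le R_*$, Lemma 4.8 shows that the block $u_h$ of $T_*(x)$ has defect at most $M^{-5}s_h$. That of $x^*$ has defect $s_h/2$, and the defect of one lane is 1-Lipschitz. If $\|x-x^*\|>R_*$, we use instead the bound $\|T_*(x)-x\|\le Ms_h$, which follows from Lemma 4.4. In both cases

$$\|T_*(x)-x^*\|\ge s_h/4. \tag{12}$$

Fix a deterministic algorithm, and count its output as a last query. We define an ideal oracle. Given the $i$-th query $x$ and the keys of time at most $i$, consider all values of the remaining keys for which $x$ is $i$-good. Goodness is an open condition, so by Lemma 4.8 they all give the same germ of $T_*$ at $x$. The ideal oracle returns this germ, or the germ of the identity if there are no such values.

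Against the ideal oracle, the $i$-th query $x_i$ is a function of the keys of time less than $i$. A key of time at least $i$ is therefore independent of its test block at $x_i$. By Lemma 4.1, it fails its test with probability at most $e^{-M}$. There are at most $C4^h$ keys and fewer than $2^h$ queries. So every $x_i$ is $i$-good, except with probability at most

$$C8^he^{-M}\le2^{-h}.$$

When every $x_i$ is $i$-good, the real and ideal runs coincide, by induction on $i$. The output then satisfies (12).

Finally, conjugate $T_*$ by the homothety taking the ball $\|x-x^*\|\le2R_*$ onto the Euclidean unit ball, and call the result $T$. By Lemma 4.7 it is $M^{O(1)}$-bi-Lipschitz, and it is the identity for $\|x\|\ge1$. Inequality (12) becomes $\|T(x)\|\ge M^{-L}/8$. Since $M=h^{10}$ and $L$ is an absolute constant, the theorem follows. □

**Proof of Theorem 3.2.** Put $h=\lfloor\lambda^{1/(3C_*)}\rfloor$. Apply Example 2.2 to the random $T$ of Theorem 3.1, with $\Lambda=h^{C_*}$. Since $\Lambda^2\le\kappa$, every instance has the required properties.

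A query to $A$ can be answered by one query to $T$. The solution is $T^{-1}(0)$, and $\|T(x)\|\ge h^{-C_*}$ implies

$$\|x-T^{-1}(0)\|\ge h^{-2C_*}>1/\lambda.$$

So every deterministic algorithm with at most $2^h-2$ queries succeeds with probability at most $2^{-h}$. Averaging over the random choices of a randomized algorithm, we find one instance on which it succeeds with probability at most $2^{-h}$. The conclusion follows with $\beta=1/(4C_*)$ and $\lambda_0$ large. □

**Proof of Theorem 5.1.** The lower bound follows from Theorem 3.2. For the upper bound, use the normal mapping [11]

$$\Psi(z)=A(\Pi z)+z-\Pi z,$$

which is 2-Lipschitz. We have $\Psi(z)=p$ if and only if $z=u+p-A(u)$ for some $u\in S(p)$, and then $u=\Pi z$. Since $A$ is 1-Lipschitz, (2) gives

$$\operatorname{dist}(z,\Psi^{-1}(0))\le(2\kappa+1)\|\Psi(z)\|\le3\kappa\|\Psi(z)\|. \tag{13}$$

One query gives the point $-A(0)$, which is within 2 of a zero of $\Psi$.

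Suppose a zero lies within $r$ of a known point. The ball of radius $r$ about that point has an $r/(12\kappa)$-net with at most $(1+24\kappa)^n\le(25\kappa)^n$ points. Evaluate $\Psi$ on the net and choose a point of least residual. This residual is at most $r/(6\kappa)$, so by (13) the chosen point is within $r/2$ of a zero. After $\lceil\log_2(2/\varepsilon)\rceil$ repetitions, the projection of the current point onto $K$ is within $\varepsilon$ of $S(0)$. □
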